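# How Many Bits Stop a Slingshot? A Sharp Precision Threshold for SGD with Unconstrained Features

Claude

*Autonomous unpublished manuscript*

## Abstract

When a classifier becomes confident, a $p$-bit softmax rounds the gradient of the correct class to zero. Liu et al. [1] showed that this error inflates the mean feature, linked the inflation to Slingshot loss spikes, and removed the spikes experimentally by raising $p$. We study how far this remedy goes in the setting behind their theory: $K$ classes with one unconstrained feature each, started at Neural Collapse, with the lost gradient entry as the only numerical error. We train by SGD with a fixed learning rate and batch size, and let $K\to\infty$ with $p$ proportional to $K$. We prove a sharp threshold at
$$p=\frac{K}{e\ln 2}\approx 0.53\,K.$$
Below it, with high probability, the loss becomes exponentially small and then rises to at least the level of random guessing. The spike time is exponential in $p$, and we determine its exponent. Above it, with high probability, the loss never spikes, although every sample loses its correct-class gradient and the features inflate without bound.

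## 1 Introduction

Networks trained far beyond perfect accuracy can suffer sudden loss spikes, known as Slingshots [2]. Liu et al. [1] traced them to *Softmax Collapse* (SC) [3]. Once the margin of a sample exceeds $(p-1)\ln2$, its correct-class gradient is rounded to zero while its other gradients survive. The mean classifier row and the mean feature then amplify each other. Liu et al. named this loop *Numerical Feature Inflation* ($\mathcal{NFI}$).

Their theorem describes the inflation, assuming that the probability of the wrong classes stays nearly constant. The passage from inflation to a spike rests on a heuristic argument and experiments. Their first remedy is to compute the loss in `float64`, which postpones SC beyond the end of a typical run. This leaves a question: does extra precision only delay the spike, or does some finite precision prevent it forever?

We answer this for constant-step SGD in the unconstrained feature model, started at Neural Collapse, with SC as the only numerical error. Inflation makes each step act more strongly on the logits, while the growing margin shrinks the gradient. The ratio $p/K$ decides which effect wins.

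Our results are the following. The first two hold with high probability as $K\to\infty$, with $p/K$ converging to a positive constant.

- **A lower bound on precision.** If the limit is below $1/(e\ln2)$, SGD has a spike, and we find the exponential rate of its arrival time. No adaptive optimizer is needed.
- **A matching upper bound.** If the limit is above $1/(e\ln2)$, the loss tends to zero and never rises by more than a factor $1+o(1)$. The threshold is the same for every fixed learning rate and batch size.
- **An example in standard formats.** For full-batch descent with $p\ge24$, $K\ge4p$ and a learning rate in $[10^{-3},10^5]$, one additional rounding error can cause a spike. This covers `float64` from 212 classes on.

## 2 Related Work

**Slingshots and Numerical Error.** Thilak et al. [2] described Slingshots, Nanda et al. [4] connected them to precision, and Prieto et al. [3] identified SC. The closest work is [1]. We take from it the rounding rule, the initial geometry and the linear feedback between the two means. Barron et al. [5] observed that `float64` also fails when AdamW drives the margin past its collapse threshold, and gave a formula that retains the missing gradient. Sun and Wang [6] found empirically that SC matters only under several simultaneous conditions, including adaptive optimization. Chen et al. [7] studied a different error, output-layer quantization that grows with the mean logit. To our knowledge, no earlier work proves a precision threshold for spikes.

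**Neural Collapse.** Neural Collapse [8] is commonly studied in the unconstrained feature model [9]. Our reference trajectory uses the mode decomposition familiar from linear networks [10]. The main work is to show that SGD follows it, since the rounded update is discontinuous and is not the gradient of the loss.

**Spikes from Rare Batches.** Gess and Heydecker [11] analyzed SGD spikes as large deviations, for a shallow network with square loss in exact arithmetic. Our spike also comes from a rare sequence of batches, but rounding creates the instability that this sequence exploits. We control smaller fluctuations by an exponential drift argument in the spirit of Hajek [12].

## 3 The Mechanics of the Precision Threshold

### 3.1 Preliminaries

The trainable matrices $H,W\in\mathbb R^{K\times K}$ have rows $h_i$, the feature of class $i$, and $W_k$, the classifier of class $k$. The logits are $Z=HW^\top$, and $\hat y_{ik}$ is the softmax of row $i$. The loss and the mean feature are
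$$\mathcal L=-\frac1K\sum_i\ln\hat y_{ii},\qquad \mu_G=\frac1K\sum_ih_i .$$
Put $J=\mathbf 1\mathbf 1^\top/K$, $\Pi=I-J$ and $\theta=(p-1)\ln2$.

**Definition 3.1 (Softmax Collapse [1, 3]).** Sample $i$ is *collapsed* if $Z_{ii}-Z_{ik}>\theta$ for all $k\ne i$. The computed logit gradient is
$$G_{ik}=\hat y_{ik}\quad(k\ne i),\qquad G_{ii}=\begin{cases}0&\text{if $i$ is collapsed,}\\ \hat y_{ii}-1&\text{otherwise.}\end{cases}$$

**Definition 3.2 (SGD from Neural Collapse).** Start from $H=\sqrt{m_0}\,I$ and $W=\sqrt{m_0}\,\Pi$, so that every margin equals $m_0$. At each step draw $B$ classes independently and uniformly. Let $D$ be the diagonal matrix of their relative frequencies, and update
$$H^+=H-\eta DGW,\qquad W^+=W-\eta(DG)^\top H .$$

**Definition 3.3 (Spike).** The spike time $\tau$ is the first step with $\mathcal L\ge\ln K$, the loss of uniform guessing.

### 3.2 The Precision Threshold

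**Theorem 3.4 (Sharp Threshold).** *Fix $\eta>0$, $B\ge1$ and $\rho>0$. Let $K\to\infty$ with $\theta/K\to\rho$, and run SGD as in Definition 3.2 with $\ln^3K\le m_0\le\theta$. The following hold with probability tending to one.*

*(a) If $\rho>1/e$, there is a deterministic increasing sequence $m_t\to\infty$, starting at $m_0$, such that*
$$\mathcal L_t=(1+o(1))Ke^{-m_t}\quad\text{uniformly over all }t\ge0 .$$
*In particular $\tau=\infty$. All samples are collapsed from some step on, and $|\mu_G|\to\infty$.*

*(b) If $\rho<1/e$, let $x\in(\rho,1)$ solve $xe^{-x}=\rho$. The loss falls to $e^{-(x+o(1))K}$, and afterwards a spike occurs at time*
$$\tau=e^{(x+o(1))K}.$$

One may take $m_0=\ln^3K$ in both parts. The two runs then differ only in their precision.

*Proof Sketch.* Let $m$ be the common margin. After collapse, $G\approx e^{-m}((K-1)J-\Pi)$. The mean components therefore grow at $K-1$ times the relative rate of the centered components that determine $m$. To leading exponential order, $|\mu_G|^2\approx(m/\theta)^K$. The effect of one step on the logits is measured by
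$$s=\eta e^{-m}|\mu_G|^2,\qquad \frac{\ln s}{K}\approx\ln\frac\lambda\rho-\lambda,\qquad \lambda=\frac mK .$$
This exponent has maximum $-\ln(e\rho)$. If $\rho>1/e$, then $s$ stays exponentially small, and we prove that the symmetric trajectory is stable for all time. If $\rho<1/e$, the exponent reaches zero at $\lambda=x$. We prove that a spike occurs by the time $s$ passes $K^{-0.44}$. Appendix A gives the full proof.

### 3.3 The Trigger of the Spike

The numbers $\beta_k=\langle W_k,\mu_G\rangle$ act as class biases. Drawing class $i$ lowers every other bias $\beta_k$ by about $se^{\beta_k-\beta_i}$. This usually pulls the biases together. However, $n$ consecutive draws of one class open a gap of about $\ln(ns)$. If a gap $d$ is large enough that $se^d\ge4d$, drawing the lower class reverses it and roughly triples it, or worse. A few reversals produce a spike.

At $s=K^{-0.45}$ such a sequence has probability $e^{-o(K)}$, while $s$ takes $e^{\Omega(K)}$ steps to change appreciably. The sequence will therefore occur. The difficulty is that exponentially many smaller excursions come first. We must show that they do not reshape the features and halt the growth of $s$.

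## 4 An Example in Standard Formats

Theorem 3.4 is asymptotic. The next statement has explicit constants and allows $K$ to be arbitrarily large compared with $p$. It concerns one chosen error, in place of random sampling.

**Proposition 4.1.** *Let $p\ge24$, $K\ge4p$ and $10^{-3}\le\eta\le10^5$. Run full-batch descent, $D=I/K$, with $m_0=\theta+1$. There is a step at which all margins exceed $4\theta$, but multiplying the single entry $G_{12}$ by $1+2^{-p}$ makes the next loss at least $\ln K$.*

The condition is $K\ge96$ for `float32` and $K\ge212$ for `float64`. The proof is in Appendix A.7.

## 5 Conclusion

In this model, collapse and unbounded inflation do not by themselves cause a spike. In the proportional limit, precision below $K/(e\ln2)$ delays the spike and precision above it prevents the spike. Any guarantee against spikes over unlimited training that covers this model and relies only on a wider softmax must therefore use a number of bits linear in the number of classes.

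**Limitations.** As in the theory of [1], the features are unconstrained and SC is the only error in Theorem 3.4. We do not model underflow or rounding of logits and parameters, so part (a) is not a guarantee for real hardware. The spike time is exponential in $p$, which is consistent with the success of `float64` in runs of ordinary length. We do not treat Adam, the critical case $\rho=1/e$, or training after the first spike.

## A Proofs

### A.1 Conventions and Averaging

We write $\|\cdot\|$ for the largest absolute entry, $|\cdot|$ for the Euclidean norm, and $\kappa=1-1/K$. In A.1–A.6, $K$ is large, constants may depend on $\eta,B,\rho$, and estimates are uniform in time.

**The clock.** Let $m(r)=\theta e^{2r}$ for $r\le0$ and $m(r)=\theta e^{2r/K}$ for $r\ge0$. Choose $r_0$ with $m(r_0)=m_0$, and define the deterministic sequences
$$m_t=m(r_t),\qquad q_t=\eta e^{-m_t},\qquad r_{t+1}=r_t+q_t,\qquad \lambda_t=m_t/K.$$
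Then $m_t\uparrow\infty$. For $m_t\ge\theta+1$,
$$\ln t=m_t+O(\ln m_t).\tag{1}$$
The upper bound follows from $tq_t\le r_t-r_0$. The lower bound follows by counting the steps in the last unit increase of $m$.

With $T=e^mDG$, a step reads
$$H^+=H-qTW,\qquad W^+=W-qT^\top H,\qquad \mathbb E[T\mid\text{past}]=e^mG/K.$$
The symbol $\mathsf n$ denotes a quantity that is $O((K+m)^{-A})$ for every fixed $A$.

**Blocks.** Cut time into consecutive blocks of length $L=\lceil\exp(\ln^2(K+m))\rceil$, with $m$ taken at the start of the block. Since $m\ge\ln^3K$, we have $Lq=\mathsf n$.

Call a step *tame* if $|Z_{ii}-Z_{ik}-m|\le1$ for all $i\ne k$. Then $\|T\|=O(K)$. By the Azuma–Hoeffding inequality, a given block satisfies
$$\Big\|\sum_{t\text{ tame}}q_t\,(T_t-e^{m_t}G_t/K)\Big\|\le L^{-1/4}\sum_tq_t\tag{2}$$
except with probability $2K^2\exp(-\Omega(\sqrt L/K^2))$. Only $e^{O(j)}$ steps have $K+m_t\le j$. Hence the event $\mathcal A$ that (2) holds in every block has probability $1-o(1)$.

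We use $\mathcal A$ as follows. Suppose some variables change at each step by $q(F+\mathsf n)$, where $F$ is linear in $T$. Suppose the coefficients of $F$ and their derivatives are bounded by a power of $K+m$. In a tame block the variables move by $\mathsf n$. Their linear interpolation in $r$ between block endpoints then has derivative $F+\mathsf n$, with $T$ replaced by $\bar T$, the $q$-weighted block average of $e^mG/K$. Primes denote these derivatives, and upper right derivatives in the case of norms.

Whenever we assume a bound and derive a better one, we argue up to the first step at which the assumed bound fails. The last incomplete block contributes $\mathsf n$.

### A.2 Entering Softmax Collapse

With $r_+=\max(r,0)$, define the reference path
$$H^*=\sqrt m\,\Pi+\sqrt{m_0}\cosh(\kappa r_+)J,\qquad W^*=\sqrt m\,\Pi-\sqrt{m_0}\sinh(\kappa r_+)J.$$
All its margins equal $m$, and its mean feature has squared norm $U^*=m_0\cosh^2(\kappa r_+)/K$. Let $\bar r$ solve $U^*=\ln K$. Then $\bar r\to\infty$ and $\bar r=O(\ln K)$.

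**Lemma A.1.** *On $\mathcal A$, $(H,W)=(H^*,W^*)+\mathsf n$ for all $r\le\bar r+1$.*

*Proof.* Assume the deviation is at most $K^{-10}$ entrywise, so that all steps are tame.

*Before collapse.* Until a sample collapses or $r$ reaches $0$, we have $(H,W)'=-e^m\nabla\mathcal L+\mathsf n$. The reference path solves the same equation, since $e^mG/K=-\Pi+\mathsf n$ on it. The loss is convex in $Z$, and $Z$ is bilinear in $(H,W)$. Therefore
$$e^m\nabla^2\mathcal L\succeq-\|e^mG/K\|_{\rm op}\,I\succeq-2I.$$
This stage has length $O(\ln K)$, so Grönwall's inequality in Frobenius norm gives deviation $\mathsf n$. In particular, the stage ends at $|r|=\mathsf n$.

*Crossing.* The interpolation has entrywise speed $O(\sqrt K)$. It thus stays within $K^{-10}$ of $(H^*(0),W^*(0))$ until $r=K^{-11}$. Let $\chi_i\in[0,1]$ be the weighted fraction of a block during which sample $i$ is not collapsed. Then
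$$\bar T=J-I/K-\kappa\operatorname{diag}\chi+O(K^{-9}).$$
Substituting in $Z'=-\bar TWW^\top-HH^\top\bar T+\mathsf n$ gives
$$(Z_{ii}-Z_{ik})'=\frac{2\theta}K+2\theta\kappa\chi_i+\frac{(\theta-m_0)\kappa}{K}(\chi_k-\chi_i)+o(1)\ge\rho .$$
So all samples collapse within time $\mathsf n$, during which the deviation stays $\mathsf n$. They remain collapsed until $r=K^{-11}$.

*After collapse.* On the reference path, $e^mG/K=\kappa J-\Pi/K+\mathsf n$, so it again solves the averaged equation up to $\mathsf n$. Its rows and columns have $\ell_1$ norm $O(\sqrt{K(1+U^*)})$. An entrywise deviation $z$ therefore changes $\bar T$ by $O(z\sqrt{(1+U^*)/K})$ and the vector field by $O(z(1+U^*))$. Since $\int_0^{\bar r+1}(1+U^*)\,dr=O(\ln K)$, the deviation remains $\mathsf n$. For $r\ge K^{-11}$ we have $m-\theta=\Omega(K^{-11})$, so no sample leaves collapse. ∎

### A.3 Coordinates that Follow the Mean Feature

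Training commutes with rotations of feature space. Starting at the first block boundary after $\bar r$, rotate at each step in the plane of $\mu_G$ and $\mathbf 1$, so that $\mu_G$ is a positive multiple of $\mathbf 1$. Write
$$U=|\mu_G|^2,\qquad s=qU,\qquad H=\phi\mu_G^\top+X,\qquad W=\psi\mu_G^\top+V,$$
where $X\mathbf 1=V\mathbf 1=0$. Then $\mathbf 1^\top\phi=K$ and $\mathbf 1^\top X=0$.

**Lemma A.2.** *Let $U\ge1$, $\gamma=-\mathbf 1^\top T\psi/K$ and $\nu=-V^\top T^\top\mathbf 1/K$. One step changes the variables by $q$ times the right sides of*
$$\begin{aligned}(\ln U)'&=2\gamma,\\ \phi'&=-T\psi-\gamma\phi+X\nu/U,& X'&=-TV-\phi\nu^\top,\\ \psi'&=-T^\top\phi-\gamma\psi+V\nu/U,& V'&=-T^\top X-\psi\nu^\top.\end{aligned}$$
*The error is at most $q^2M$ whenever $qM\le1$. Here $M$ is a fixed polynomial in $K$ and the norms of $T,\phi,\psi,X,V$, and does not involve $U$.*

*Proof.* Before rotating, $\mu_G^+=(1+q\gamma)\mu_G+q\nu$ with $\nu\perp\mu_G$. Hence $H^+=\tilde\phi(\mu_G^+)^\top+\tilde X$, where
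$$\tilde\phi=\frac{\phi-qT\psi}{1+q\gamma},\qquad \tilde X=X-qTV-q\tilde\phi\nu^\top .$$
The rows of $\tilde X$ are orthogonal to $\mu_G$, so $\phi^+=\tilde\phi+q\tilde X\nu/U^+$. Projecting these rows off $\mu_G^+$ and rotating only multiplies their components along $\nu$ by the cosine of the rotation angle. This cosine is $1-O(q^2|\nu|^2/U)$. Expanding in $q$ proves the claim, and $W$ is treated identically. ∎

Put $Y=\Pi V$, and define the deviations from symmetry by
$$\phi=\mathbf 1+a,\qquad \psi=-c\mathbf 1+b\quad(b\perp\mathbf 1),\qquad \beta=Ub,\qquad E=XY^\top-m\Pi,$$
$$X=\sqrt m(\Pi+P/K),\qquad Y=\sqrt m(\Pi+Q/K),\qquad V-Y=\sqrt m\,\mathbf 1\xi^\top/K .$$
Thus $\beta$ is the centered vector of class biases, and $E$ has zero row and column sums. For $k\ne i$,
$$Z_{ik}-Z_{ii}=-m+E_{ik}-E_{ii}+\phi_i(\beta_k-\beta_i).\tag{3}$$

Let $\varepsilon=K^{-1/20}$. Call a state *regular* if
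$$\|E\|\le\varepsilon^2,\qquad \|a\|,\|b\|,\|\xi\|,\|P\|,\|Q\|\le\varepsilon,\qquad |c-1|\le\tfrac12,\qquad U\ge\lambda\sqrt{\ln K}.$$
At a regular state, the rows and columns of $X,Y,V$ have $\ell_1$ norm $O(\sqrt m)$. Substitute $T=\kappa J-\Pi/K+\Delta/K$ in Lemma A.2, with $\Delta$ arbitrary, and put $\zeta=\|\Delta\|+\|\xi\|$. We obtain
$$\gamma=\kappa c+O(\|\Delta\|),\qquad \nu=\frac{\sqrt m}K\big(-\kappa\xi+O(\|\Delta\|)\big),\qquad X\nu,\ Y\nu,\ V\nu=O(\lambda\zeta),$$
$$X'=\frac{Y-\Pi\Delta V}K-a\nu^\top,\qquad Y'=\frac{X-\Pi\Delta^\top X}K-b\nu^\top,$$
$$\beta'=\gamma\beta+\frac UK(a-\Pi\Delta^\top\phi)+Y\nu.$$
Separating means from centered parts yields
$$\begin{aligned}(\ln U)'&=2\kappa c+O(\|\Delta\|),& c'&=\kappa(1-c^2)+O(\zeta),\\ \xi'&=-(\kappa c+1/K)\xi+O(\|\Delta\|),& a'&=-\kappa c\,a+O(\zeta+\|b\|),\\ P'&=(Q-P)/K+O(\zeta),& Q'&=(P-Q)/K+O(\zeta),\end{aligned}\tag{4}$$
$$E'=-2\lambda\Big[\Pi\Delta\Pi+O\Big(\varepsilon\zeta+\frac{\|E\|+\varepsilon\|P-Q\|}K\Big)\Big],\tag{5}$$
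$$\beta'=-U\big[\Pi\Delta^\top\mathbf 1/K+o(\zeta+\|a\|+\|\beta\|)\big].\tag{6}$$
For (6) we used $\lambda/U=o(1)$. For (5), differentiate $XY^\top-m\Pi$ with $m'=2\lambda$. Both $VY^\top$ and $XX^\top$ equal $m(\Pi+O(\varepsilon/K))$ entrywise, and
$$XX^\top+YY^\top=2m\Pi+E+E^\top+(X-Y)(X-Y)^\top,$$
where the last term is $O(\lambda\|P-Q\|^2)$.

Finally, suppose that the state is regular, all samples are collapsed, and $\|\beta\|\le\varepsilon$. By (3), the matrix $\Delta$ corresponding to $e^mG/K$ satisfies, including on the diagonal,
$$\Delta_{ik}=E_{ik}-E_{ii}+\beta_k-\beta_i+O\big(\varepsilon(\|E\|+\|\beta\|)\big)+\mathsf n.\tag{7}$$
Up to the same error, $\Pi\Delta\Pi=E$ and $\Pi\Delta^\top\mathbf 1/K=\beta$.

### A.4 Stability and Proof of Theorem 3.4(a)

Let $t_1\le\infty$ be the first block boundary after $\bar r$ at which $s\ge L^{-2}$.

**Lemma A.3.** *On $\mathcal A$, from $\bar r$ through step $t_1$, the state is regular and $c=1+o(1)$. The quantities $E,\beta,a,\xi,P,Q$ are $O(K^{-A})$ for every $A$. Moreover,*
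$$K^{-1}\ln s=(1+o(1))\ln(\lambda/\rho)-\lambda+o(1).\tag{8}$$

*Proof.* Lemma A.1 gives the initial bounds, with $U=(1+o(1))\ln K$ and $c=\tanh(\kappa\bar r)+\mathsf n$. Assume regularity and $\|\beta\|\le\varepsilon$. Then steps are tame, and all samples are collapsed because $m(\bar r)-\theta\to\infty$.

Within a block, $\beta$ and its interpolation $U\Pi\psi$ move by at most $sL$ times a power of $K+m$, which is $\mathsf n$. So (7) holds for the block average. Equations (4) and (5) hold with additional error $\mathsf n$, and (6) with additional error $U\mathsf n$.

Put $w=\|E\|+\|\beta\|+\|\xi\|+\|a\|+\|P-Q\|/K$. For a constant $C\ge1$,
$$\begin{aligned}\|E\|'&\le-2\lambda\big(\|E\|-o(w)-\mathsf n\big),\\ \|\beta\|'&\le-U\big(\|\beta\|-o(w)-\mathsf n\big),\\ \|\xi\|'&\le-\|\xi\|/3+C(\|E\|+\|\beta\|)+\mathsf n,\\ (\|a\|+\|P-Q\|)'&\le-\|a\|/3-2\|P-Q\|/K+C(\|E\|+\|\beta\|+\|\xi\|)+\mathsf n.\end{aligned}$$
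Both $\lambda$ and $U$ increase. With $\alpha=1/(10C)$, the function
$$\mathcal V=\frac{\|E\|}\lambda+\frac{\|\beta\|}U+\alpha\|\xi\|+\alpha^2(\|a\|+\|P-Q\|)$$
therefore satisfies $\mathcal V'\le-\alpha^2w/4+\mathsf n$. Since $dr=K\,dm/(2m)$, the error has integral $O(K^{-A})$ even over infinite time. Hence $\int w\,dr=O(K^{-A})$.

Integrating (4) now gives the bounds on $a,\xi,P,Q$ and $c$. By the first two inequalities, $\max(\|E\|,\|\beta\|)$ decreases whenever it exceeds $\|\xi\|+\|a\|+\|P-Q\|+\mathsf n$. So it too is $O(K^{-A})$.

Finally, $(\ln U)'=2+o(1)$ while $(\ln\lambda)'=2/K$, so $U/\lambda$ increases. All assumed bounds are improved. Integrating $(\ln U)'$ and using $2r=K\ln(m/\theta)$ gives (8). ∎

Suppose $\rho>1/e$. Since $\ln(\lambda/\rho)\le\lambda/(e\rho)$, equation (8) gives $s\le e^{-\Omega(m)}<L^{-2}$. Thus $t_1=\infty$. By Lemmas A.1 and A.3 and equation (3), all margins equal $m_t+o(1)$ for all $t$, and $U\to\infty$. This proves part (a). ∎

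### A.5 Fluctuations of the Class Biases

Now let $\rho<1/e$. By (8), on $\mathcal A$ we have $t_1<\infty$, $\lambda_{t_1}=x+o(1)$ and $s_{t_1}=(1+o(1))L^{-2}$. In this subsection we condition on a history up to $t_1$ for which these facts and the conclusions of Lemma A.3 hold.

Let $\sigma$ be the first step after $t_1$ at which one of the following occurs:

1. $\mathcal L\ge\ln K$;
2. the state is not regular;
3. $s>K^{-0.44}$;
4. $s<s_{t_1}/2$ or $r>r_{t_1}+\ln^3K$.

We will show that the first alternative holds at $\sigma$. Let $N\le e^K$ be the number of steps with $r_{t_1}\le r\le r_{t_1}+\ln^3K$. Put
$$R=\max\beta-\min\beta,\qquad \ell=\ln(1/s),\qquad \delta=\varepsilon^{3/2}=K^{-3/40}.$$
Before $\sigma$ we have $0.44\ln K\le\ell\le3\ln^2K$, and both $1/q$ and $U$ equal $e^{(x+o(1))K}$. Also $R=O(K\ln K)$, by (3) and $\mathcal L<\ln K$. We order classes by their biases.

Call a step *fatal* if its batch contains a class $i$ with $\max\beta-\beta_i\ge\ell+3\ln K$.

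**Lemma A.4.** *Before $\sigma$, a fatal step produces $\mathcal L\ge\ln K$. A nonfatal step has $\|T\|\le e^{O(\ln^2K)}$ and changes $\ln s$, $\phi$ and $E$ by $O(e^{-xK/2})$. Up to a common shift of all biases, a nonfatal step satisfies*
$$\beta_k^+=\beta_k-\frac1B\sum_{i\in\text{batch}}S_{ik}+O(e^{-xK/2}),\tag{9}$$
*where $S_{ii}=0$ and $S_{ik}=s\phi_i\exp\big(E_{ik}-E_{ii}+\phi_i(\beta_k-\beta_i)\big)$ for $k\ne i$.*

*Proof.* In a fatal step, let $i$ be the lowest class in the batch and $k$ the highest class overall. By (3),
$$G_{ik}\ge\frac1{e^{Z_{ii}-Z_{ik}}+2K}\ge\frac{K^3}{2\eta U}.$$
Class $k$ is collapsed. Every batch member $j$ therefore has $G_{jk}\ge0$, and it also has $G_{ji}\le2e^{-m}=2s/(\eta U)$. The change in $h_k$ is $O(Kq\sqrt U)$, which is exponentially small. Moreover $|W_i-W_k|=O(\sqrt K)$ and $\langle h_k^+,h_j\rangle=(1+o(1))U$. Hence
$$Z_{ki}^+-Z_{kk}^+=\langle h_k^+,W_i-W_k\rangle+\frac\eta B\sum_{j\in\text{batch}}(G_{jk}-G_{ji})\langle h_k^+,h_j\rangle\ge\frac{K^3}{3B}-O(K\ln K).$$
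This gives $\mathcal L\ge\ln K$.

In a nonfatal step, every sampled class has margins at least $m-O(\ln^2K)$. It is collapsed because $x>\rho$, and the bound on $T$ follows. Lemma A.2 then gives the stated slow changes, and
$$\beta^+=\beta-s\Pi T^\top\phi+O(qe^{o(K)}).$$
Equation (3) turns this into (9). ∎

For gaps of size $O(\ln^2K)$, regularity gives $S_{ik}=(1+o(1))se^{\beta_k-\beta_i}$. Define
$$\Psi=\sum_{k\ne j}\exp\Big(\frac{e^{\beta_k-\beta_j}-e^{2\delta}}s\Big).$$

**Lemma A.5 (Drift).** *Suppose $t<\sigma$ and $R\le0.9\ell$. If $R<2\delta$, then $\Psi^+\le8K^2$. Otherwise $\mathbb E[\Psi^+\mid\text{past}]\le(1-1/K)\Psi$.*

*Proof.* The step is nonfatal, and every $S_{ik}$ is $o(1)$. The error in (9) and the change in $s$ alter $\Psi^+$ by a factor $1+e^{-\Omega(K)}$, which the bounds below absorb. Since $\Psi$ is convex in $\beta$, it suffices to treat a single uniform draw $i$.

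Consider a gap $d=\beta_k-\beta_j$. There are three cases.

- If $i=k$, then $d^+=d+S_{kj}$, so $e^{d^+}\le e^d+2s$.
- If $i\ne k$ and $d\ge\delta/2$, then $S_{ij}\le e^{-d/2}S_{ik}$, because $\varepsilon^2=o(\delta)$. Hence $d^+\le d-S_{ik}(1-e^{-d/2})$.
- If $i\ne k$ and $d<\delta/2$, then $d^+\le d+o(|d|+\varepsilon^2)\le\delta$.

In all cases $e^{d^+}\le\max(e^d,e^\delta)+2s$. This proves the first claim.

Let $R\ge2\delta$. If $d\ge R-\delta$, then $k$ is within $\delta$ of the top, so $S_{ik}\ge(1-o(1))s$ for all $i\ne k$. The corresponding term of $\Psi$ is multiplied in expectation by at most
$$e^2/K+e^{-\delta/3}\le1-\delta/4.$$
After the step, all other terms together are at most $K^2e^{2-\delta/s}\Psi$. Since $\delta/s\ge K^{0.36}$, the second claim follows. ∎

Larger gaps can overshoot, so this drift estimate does not cover them. We handle them by exhibiting suitable sequences of batches.

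**Lemma A.6 (Steering).** *Consider any state before $\sigma$.*

*(a) If $s\ge K^{-0.45}$, some sequence of at most $K^{0.96}$ batches reaches $\sigma$.*

*(b) If $s\ge K^{-0.56}$, some sequence of at most $K^{0.57}$ batches reaches $\sigma$ or a state with $R\le43$.*

*Proof.* We use only batches consisting of $B$ copies of one class, and call such a batch a draw. Freeze $s,\phi,E$ and drop the error in (9). A nonfatal step amplifies small errors by $O(K^3)$. So over $K^{0.96}$ steps, and until $\sigma$, the true and frozen gaps differ by at most $e^{-xK/2+o(K)}$. It suffices to steer the frozen biases.

When $i$ is drawn, each difference $y=\beta_k-\beta_i$ follows its own recursion
$$y\mapsto f(y)=y-s_{ik}e^{\phi_iy},\qquad s_{ik}=(1+o(1))s.$$
Put $R_*=\ell+\ln(2\ell)$. We use two facts.

**(F1)** Each draw of $i$ increases $e^{-\phi_iy}$ by at least $s/2$. This follows from $e^z\ge1+z$.

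**(F2)** A gap $d\ge R_*+1$ can be turned into a fatal step in $O(1)$ draws. Indeed $s_{ik}e^{\phi_id}\ge4d$, so drawing the lower class reverses the pair and at least triples its gap. Repeat until the gap exceeds $\ell+4\ln K$, and then draw the lower class.

For (a), draw one class $\lceil K^{0.95}\rceil$ times. By (F1) this opens a gap of at least $(\frac12-o(1))\ln K>R_*+1$. Then apply (F2).

For (b), call $\lceil20/s\rceil$ consecutive draws of one class a *round*. By (F1), every $y$ ends a round at or below $-2$. By concavity, $f\ge-1$ on $[0,R_*-1]$. Below zero, a draw lowers $y$ by at most $2s$. Hence
$$y\in[0,R_*-1]\text{ at some point of a round}\quad\Longrightarrow\quad y\in[-42,-2]\text{ at its end}.\tag{10}$$

Play a preliminary round on any class $i$, and let $j$ be the lowest class afterwards. Then play rounds on $j,i,j,\dots$, and let $d_n$ be the gap of this pair before the $n$th of these rounds.

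Initially the pair consists of the highest and lowest classes, and the highest leads all others by at least $2$. If $d_n\le R_*+1$, then (10) applies to every class outside the pair. After the round, either $R\le42$, or $d_{n+1}>42$ and the same description holds with the roles reversed. So we are done, by (F2) or by $R\le42$, if $d_n$ leaves the interval $(42,R_*+1]$.

Suppose it stays there for $\lceil\ln^2K\rceil$ rounds. By (10), each of these rounds has $d_n>R_*-1$ and $f(d_n)<0$. We have $f'(y)\le-\ell/2$ for $y\ge d_n$, and $f'(y)\ge1-2s$ for $y<0$. Each round therefore multiplies any increase in its initial gap by $\Omega(\ell)\ge2$.

Now add one draw to the preliminary round and keep all later rounds. This increases $d_1$ by at least $s^3$. The gap of the pair evolves independently of the other biases, so it exceeds $R_*+1$ within those rounds, and (F2) applies. The total length is $O(s^{-1}\ln^2K)\le K^{0.57}$. ∎

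**Lemma A.7 (Excursions Are Rare).** *With probability $1-o(1)$, at most $N\exp(-K^{0.3})$ steps in $[t_1,\sigma)$ have $R>3\delta$.*

*Proof.* An *excursion* begins when $R>0.9\ell$, and lasts until $R<2\delta$ or until $\sigma$. Let $u_t$ be the expectation of $\Psi_t$ on the event that $t<\sigma$ and no excursion is in progress. Whenever $R<2\delta$, in particular at $t_1$, we have $\Psi\le K^2$. Lemma A.5 gives
$$u_{t+1}\le(1-1/K)u_t+9K^2,\qquad\text{so}\qquad u_t\le9K^3.$$
The expectation of $\Psi_{t+1}$ on the same event is also at most $9K^3$.

If $R>3\delta$, then $\Psi\ge e^{\delta/s}$. If $R>0.9\ell$, then $\Psi\ge\exp(s^{-1.9}/2)$. For each $t$, Markov's inequality gives the following bounds, where each event includes $t<\sigma$.

| Event at step $t$ | Probability at most |
|---|---|
| $R>3\delta$ outside an excursion | $\exp(-K^{0.35})$ |
| an excursion begins | $\exp(-K^{0.8})$ |
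| an excursion begins with $s\le K^{-0.55}$ | $\exp(-K^{1.04})$ |

Since $N\le e^K$, with high probability the third event never occurs.

It remains to bound the length of the other excursions. During their first $\exp(K^{0.7})$ steps, $s$ changes by a factor $1+o(1)$ and stays above $K^{-0.56}$. From any such state, the sequence in Lemma A.6(b) is drawn with probability at least $K^{-BK^{0.57}}$. Unless it reaches $\sigma$, it leaves $\ln\Psi\le O(1/s)$.

By Lemma A.5, $(1-1/K)^{-n}\Psi_{t+n}$ is then a supermartingale when stopped at $\sigma$, at $R<2\delta$, or at $R>0.9\ell$. Within $K^2$ steps, the last exit has probability at most $\exp(O(1/s)-s^{-1.9}/3)=o(1)$. Since $\Psi\ge1$ before stopping, the probability of no exit is at most $\exp(O(1/s)-K)=o(1)$.

Thus every stretch of $2K^2$ steps ends the excursion with conditional probability at least $\exp(-K^{0.6})$. By a union bound over the $N$ starting times, with high probability no excursion lasts $\exp(K^{0.7})$ steps. Applying Markov's inequality to the counts of the first two events finishes the proof. ∎

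### A.6 Proof of Theorem 3.4(b)

Suppose the first alternative fails at $\sigma$. Then no earlier step was fatal. We exclude the other three alternatives outside an event of probability $o(1)$.

**Alternative 3.** Each step changes $\ln s$ by $O(e^{-xK/2})$. If $s_\sigma>K^{-0.44}$, the preceding $e^{xK/3}$ steps all have $s\ge K^{-0.45}$. By Lemma A.6(a), each stretch of $K^{0.96}$ such steps reaches $\sigma$ with conditional probability at least $K^{-BK^{0.96}}=e^{-o(K)}$. Surviving all these stretches has probability at most $\exp(-e^{xK/4})$. A union bound over the $N$ starting times excludes this alternative.

**Alternative 2.** Work on $\mathcal A$ and on the event of Lemma A.7. At a step with $R\le3\delta$, the step is tame and all samples are collapsed. By (7), its conditional mean satisfies
$$\|\Delta\|=O(\delta),\qquad \Pi\Delta\Pi=E+O(\varepsilon\delta).\tag{11}$$
The step length $q$ varies by a factor $e^{O(\ln^3K)}$ over the $N$ steps. So the steps with $R>3\delta$ occupy total $r$-time at most $\exp(-K^{0.3}+O(\ln^3K))$. They have $\|T\|\le e^{O(\ln^2K)}$. Together with (2), this shows that the block averages of $T$ satisfy (11), up to an error whose norm has integral $\mathsf n$.

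The variables of Lemma A.2 move by $e^{-\Omega(K)}$ in each block, tame or not. Hence (4) and (5) hold for these averages with error $\mathsf n$. We do not use (6) here. Also $b=\beta/U$ is exponentially small. Starting from Lemma A.3 and integrating over time $O(\ln^3K)$, we obtain in turn
$$\xi=O(\delta),\qquad a,P,Q=O(\delta\ln^3K)=o(\varepsilon),$$
$$E=O(\varepsilon\delta\ln^3K)=o(\varepsilon^2),\qquad c=1+o(1).$$
Since $U$ is exponentially large, the state at $\sigma$ is regular.

**Alternative 4.** The same integration, applied to $(\ln s)'=2\kappa c-2\lambda+O(\|\Delta\|)$, gives
$$\ln(s_\sigma/s_{t_1})=(2-2x+o(1))(r_\sigma-r_{t_1})+o(1).$$
Here $x<1$, and the left side is at most $3\ln^2K$. Hence $s_\sigma>s_{t_1}/2$ and $r_\sigma-r_{t_1}=O(\ln^2K)$.

Therefore $\mathcal L_\sigma\ge\ln K$ with probability $1-o(1)$. Up to $t_1$ the loss is $(1+o(1))Ke^{-m_t}$, so $\tau=\sigma$ and $\mathcal L_{t_1}=e^{-(x+o(1))K}$. Finally, (1) gives $\ln\tau=(x+o(1))K$. ∎

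### A.7 Proof of Proposition 4.1

By symmetry, the unperturbed iterates have the form $H=\sqrt m\,\Pi+uJ$ and $W=\sqrt m\,\Pi-vJ$. Initially $u=\sqrt{m_0}$ and $v=0$. With $\omega=\eta/(K(e^m+K-1))$, the update is
$$\sqrt{m^+}=(1+\omega)\sqrt m,\qquad (u\pm v)^+=(1\pm(K-1)\omega)(u\pm v).$$
So $m$ increases to infinity and all samples stay collapsed. Since $(K-1)\omega\le10^5e^{-m_0}<0.0045$, we have $u>v$ and
$$\ln(1+(K-1)\omega)\ge0.99(K-1)\ln(1+\omega).$$
Consequently
$$u^2\ge\frac{(u+v)^2}4\ge\frac{m_0}4\Big(\frac m{m_0}\Big)^{0.99(K-1)}.$$

The assumptions give $16\le m_0\le0.71p\le0.1775K$. While $m\le K$, a step increases $m$ by less than $0.01$. At the first step with $m\ge4m_0$ we therefore have $m\le0.72K$, $m^+\le K$ and $uu^+\ge4^{0.99K}$. Thus
$$\langle h_1,h_2^+\rangle=\frac{uu^+-\sqrt{mm^+}}K\ge\frac{e^{1.37K}}K .$$

Multiplying $G_{12}$ by $1+2^{-p}$ at this step leaves $h_2^+$ and $W_1^+$ unchanged, and subtracts $\omega2^{-p}h_1$ from $W_2^+$. Since $\omega\ge\eta K^{-2}e^{-m}$ and $2^{-p}\ge e^{-0.18K}$, this lowers $Z_{22}^+$ by at least
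$$10^{-3}K^{-3}e^{(1.37-0.72-0.18)K}\ge K^2\qquad(K\ge96).$$
Hence $Z_{21}^+-Z_{22}^+\ge K^2-K$, and the new loss is at least $K-1\ge\ln K$. ∎
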